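# Deep Learning From Crowdsourced Labels With Instance-Dependent Confusions: Identifiability Without Anchors and a Sharp Threshold on the Crowd Size

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end (E2E) crowdsourcing trains a classifier together with annotator confusion layers by coupled cross-entropy minimization (CCEM). Known identifiability guarantees for CCEM need the confusions to be the same for all but a few items, and they also need anchor points, class specialists or a scattering condition. We remove both requirements. In our model, every item has its own confusion matrices: the crowd's response to each of the $K$ classes is an unknown function of $s$ unknown features of the $D$-dimensional item. For every $1\le s<D$, plain CCEM identifies almost every such model from one label per item, provided that the number of annotators satisfies $M\ge K(s+1)/(K-1)$. Below this threshold, identification fails locally. For high-dimensional features, we also prove a finite-sample bound that attains the minimax rate of learning from clean labels. Finally, for a sufficiently diverse crowd, we determine all ambiguities that remain when classes share their features, and show how volume regularization resolves the fully shared case.

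## 1 Introduction

Large labeled datasets are usually built by distributing items among many annotators, whose labels are noisy and incomplete. E2E methods attach a confusion layer for each annotator to a neural classifier and train all parts jointly by CCEM (Rodrigues & Pereira, 2018; Tanno et al., 2019). The basic theoretical question is whether this separates the true classifier from the annotators' errors.

Ibrahim, Nguyen & Fu (2023) showed that it does, even with dependent annotators, under two kinds of assumptions. Each annotator must have a single confusion matrix for all items. In addition, the data or the annotators must be nearly pure, in the sense of anchor points, class specialists or the sufficiently scattered condition (SSC).

**Challenges.** Real annotators err differently on different items. Allowing for this turns the model into a product of two unknown functions, and the survey of Ibrahim et al. (2024) describes their identification as fundamentally challenging. Purity is restrictive too, since a collection of hard items may contain no unambiguous example. One would expect instance dependence to make purity even more necessary. We show that it generically makes purity unnecessary.

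**Contributions.**

- **A sharp identifiability threshold.** Suppose that the confusions for each class pass through a bottleneck of width $s$. Identifiability fails for $s=0$, which is the classical model, and for $s=D$, which is the unrestricted one. For every width in between, it holds generically once $M(K-1)\ge K(s+1)$, and this bound is sharp (Theorem 1). No anchors, specialists, SSC, regularizer, repeated labels or annotator independence are used.
- **Finite-sample optimality.** When $D\ge K(s+1)-1$, the errors in the classifier and the confusions are at most a constant times the error in the noisy-label probabilities. CCEM therefore attains the clean-label minimax rate (Theorem 2 and Corollary 1).
- **All remaining ambiguities.** Under explicit conditions, two classes can be mixed with each other exactly when their confusions depend on the same features (Theorem 3). If all classes share their features, volume regularization and the SSC restore identifiability (Corollary 2).

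**Notation.** See Sec. A of the supplementary material.

## 2 Background

Items $x$ lie in a bounded open convex set $\mathcal X\subset\mathbb R^D$ and have unobserved labels $y\in[K]$, where $K\ge2$. Annotator $m\in[M]$ reports $\hat y^{(m)}$. Put $f_k(x)=\Pr(y=k\mid x)$ and $[A_m(x)]_{jk}=\Pr(\hat y^{(m)}=j\mid y=k,x)$. Then $\hat y^{(m)}$ has conditional law $A_m(x)f(x)$. Stacking the $A_m(x)$ into $W(x)\in\mathbb R^{MK\times K}$, with columns $w_k(x)$, gives

$$p(x)=W(x)f(x)=\sum_{k=1}^K f_k(x)\,w_k(x).\tag{1}$$

A *model* is a continuous pair $\theta=(f,W)$ with $f(x)\in\Delta_K$ and $w_k(x)\in\Delta_K^M$. One label per item reveals only $p$.

**Classic Approaches.** Dawid & Skene (1979) take $W$ to be constant. They estimate it from several conditionally independent labels per item, without using features.

**E2E Crowdsourcing and the Identifiability Challenge.** Suppose that $f$ and $W$ are bounded away from zero. If $W$ is constant, then $(Qf,WQ^{-1})$ gives the same $p$ for every $Q$ near the identity with unit column sums. If $W$ is unrestricted, every $f'$ near $f$ is consistent with $p$, through $W'=W+(p-Wf')\mathbf 1^\top$.

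**Existing Guarantees.**

- *Constant confusions.* Li et al. (2021) and Ibrahim et al. (2023) eliminate $Q$ using purity or the SSC.
- *Sparse instance dependence.* Nguyen, Ibrahim & Fu (2024) let a small set of outlying items deviate from a constant $W$.
- *Finitely many error modes.* Xia et al. (2020) and Ren (2026) combine finitely many basis matrices, which are found from anchor points.
- *Repeated labels.* Liu, Cheng & Zhang (2023) show that three conditionally i.i.d. labels are necessary and sufficient for an item considered in isolation. Their single-label results use clustering or conditionally independent features.

**Other Related Works.** Guo, Wang & Yi (2023) parametrize $W(x)$ by neural networks. Econometric results on misclassification and mixtures use *known* excluded covariates (Lewbel, 2000; Henry, Kitamura & Salanié, 2014).

The closest idea in representation learning is due to Lachapelle et al. (2023), who identify sufficiently nonlinear additive decoders. Their sums have no unknown weights, their latent blocks fill a full-dimensional set, and their condition needs quadratically many outputs in the block size.

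Our proofs adapt three classical ideas:

- Terracini's (1911) description of the tangent spaces of a join;
- degenerate Gauss maps and their use for uniqueness (Chiantini & Ciliberto, 2002; Akivis & Goldberg, 2004);
- the counting of Taylor coefficients, as in web geometry (Chern & Griffiths, 1978).

## 3 Identifiability of CCEM Under Instance-Dependent Confusions

Given $N$ items, each labeled by one annotator $m_n$, consider the unregularized criterion

$$\underset{\theta\in\mathcal F}{\text{minimize}}\quad-\frac1N\sum_{n=1}^N\log\big[A_{m_n}(x_n)f(x_n)\big]_{\hat y_n}.\tag{2}$$

The only structure we impose is a bottleneck in the confusion layers.

**Definition 1 (Width).** A model has *width $s$* if, near each point of a dense open set, $f$ is smooth and

$$w_k=g_k\circ h_k\qquad(k\in[K])\tag{3}$$

for smooth maps $h_k$ into $\mathbb R^s$ and smooth maps $g_k$. It is *identifiable on $U$* if every width-$s$ model on $U$ with the same $p$ equals $(\Pi^\top f,W\Pi)$ for one permutation matrix $\Pi$.

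We call $h_k(x)$ the *context* of class $k$. It describes what makes $x$ easy or hard to recognize as a member of that class. Neither $g_k$ nor $h_k$ is known. The definition covers ReLU networks of any size with an $s$-unit bottleneck for each class.

When $\mathcal F$ contains the truth, the population minimizers of (2) are exactly the models with the true $p$. Identifiability thus means that CCEM recovers the truth.

### 3.1 How many annotators are needed?

We first make "almost every" precise. A *base model* has a global representation (3) such that:

- $f$ and $h_k$ are smooth near the closure $\overline{\mathcal X}$, and $g_k$ is smooth on $\mathbb R^s$;
- at every point of $\overline{\mathcal X}$, the entries of $f$ and $W$ are positive and the columns of $W$ are distinct.

For $s<D$, fix $\rho\ge2$ with

$$\binom{\rho+D}{D}-1>MK^2\binom{\rho+s}{s}.\tag{4}$$

A *perturbation* adds polynomial maps of degree at most $\rho$ to $f$, the $h_k$ and the $g_k$, preserving the sum-to-one constraints. Sufficiently small perturbations are again base models. "Almost every" refers to Lebesgue measure on their coefficients.

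**Theorem 1.** *Let $1\le s<D$. For every base model, almost every small perturbation $(f,W)$ has the following properties.*

*(a) If $M(K-1)\ge K(s+1)$, it is identifiable on every connected open subset of $\mathcal X$.*

*(b) If $M(K-1)<K(s+1)$, then for each $x_0$ in a dense open set and each $c\in\Delta_K$ close enough to $f(x_0)$, some width-$s$ model on a neighborhood of $x_0$ has the same $p$ and satisfies $f'(x_0)=c$. If $M(K-1)<K(s+1)-1$, the classifier is not identifiable on $\mathcal X$ itself either.*

The proof is in Sec. B. Three points deserve mention. First, only the truth is generic, while the competing model is arbitrary. Second, $f$ may stay arbitrarily close to the uniform distribution, and all annotators may be arbitrarily close to random guessing. Third, the crowd can be small. With $K=10$, three annotators suffice for $s=1$ and ten suffice for $s=8$.

The mechanism is easiest to see for $K=2$, where $p(x)$ lies on the segment from $w_1(x)$ to $w_2(x)$. If $w_2$ moves while $w_1$ stays fixed, these segments sweep out a cone with apex $w_1$. A small patch of a curved cone determines its apex. Curvature thus supplies the information that an anchor point would have given.

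### 3.2 Finite samples

Write $h=(h_1,\dots,h_K)$ and $t=(t_1,\dots,t_K)$ with $t_k\in\mathbb R^s$.

**Definition 2.** The crowd is *nondegenerate at $t$* if:

- **(N1)** the $K(s+1)$ vectors $g_k(t_k)$ and $\partial_ig_k(t_k)$ are linearly independent, with span denoted by $T(t)$;
- **(N2)** for each $k$ and each $v\ne0$, there is a $v'$ with $\nabla^2g_k(t_k)[v,v']\notin T(t)$.

A point $x$ is *regular* if the crowd is nondegenerate at $h(x)$ and the Jacobian of $(f,h)$ at $x$ has rank $K(s+1)-1$.

If $M(K-1)\ge K(s+1)$ and $D\ge K(s+1)-1$, the regular points form a dense open set for almost every perturbation (Sec. B).

Fix $L\ge1$. Let $\Theta_L$ consist of the models with a global representation (3) in which $f,h_k,g_k$ have $C^2$ norm at most $L$ and the entries of $W$ are at least $1/L$. Let $\theta^\natural$ be the true model. It need not be smooth or have width $s$.

**Assumption 1.** The triples $(x_n,m_n,\hat y_n)$ are i.i.d. The density of $x_n$ lies in $[1/L,L]$, the annotator $m_n$ is uniform and independent of $x_n$, and $\hat y_n\sim A^\natural_{m_n}(x_n)f^\natural(x_n)$.

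**Assumption 2.** The class $\mathcal F\subset\Theta_L$ is finite, as is any fixed architecture stored in finite precision. Its approximation error is $\nu=\min_{\theta\in\mathcal F}\|\theta-\theta^\natural\|_{\mathcal X}$.

**Assumption 3.** The reference $\theta^\circ$ is a base model whose regular points are dense, and $\mathcal X_0$ is a compact set of its regular points.

Define

$$\operatorname{err}(\theta',\theta)=\min_\Pi\int_{\mathcal X_0}\Big(|f'-\Pi^\top f|^2+|W'-W\Pi|^2\Big)\,dx .$$

**Theorem 2.** *Under Assumptions 1–3, there are $\varepsilon_0,C>0$, depending only on $\theta^\circ$, $\mathcal X$, $\mathcal X_0$ and $L$, with the following property. If $\|p^\natural-p^\circ\|_{\mathcal X}\le\varepsilon_0$, then with probability at least $1-\delta$ every solution $\hat\theta$ of (2) satisfies*

$$\operatorname{err}(\hat\theta,\theta^\natural)\le C\Big(\nu^2+\frac{\log(2|\mathcal F|/\delta)}{N}\Big).$$

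One may take $\theta^\natural=\theta^\circ$. The separate reference makes the bound uniform over a neighborhood and covers truths whose width is only approximately $s$.

**Corollary 1.** *Let $\beta\ge2$. Let $\mathcal H$ consist of the models in $\Theta_L$ whose $f,h_k,g_k$ have Hölder-$\beta$ norm at most $L$ and for which $\|p-p^\circ\|_{\mathcal X}\le\varepsilon_0$. Suppose that $\theta^\circ$ satisfies these bounds strictly and that $\mathcal X_0$ has nonempty interior. Then CCEM over a suitable finite net of $\mathcal H$ has worst-case expected error $O(N^{-2\beta/(2\beta+D)})$ on $\mathcal H$. No estimator has a better rate, even if it knows $W^\natural$ and receives clean labels.*

Both results are proved in Sec. C. Although identification rests on curvature, the rate carries no penalty for estimating derivatives.

## 4 Shared Contexts and Regularization

Some natural models are not generic. For instance, one difficulty score may drive all confusions, as in Whitehill et al. (2009). We now replace genericity by explicit conditions, at the price of a larger crowd.

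Let $1\le s<D$. Let the truth have a smooth global representation (3) in which every $h_k$ is a submersion. Classes $j$ and $k$ *share a context on $V$* if $\ker\nabla h_j=\ker\nabla h_k$ throughout $V$. In that case each of the two contexts is locally a function of the other.

**Assumption 4 (Contextual Full Rank).** If $\sum_kf_k\,\varphi_k(h_k)=0$ on an open set for smooth scalar functions $\varphi_k$, then every $\varphi_k(h_k)$ vanishes there.

**Assumption 5 (Diverse Crowd).** Let $r=sK(K+1)/2$. For every $x$ in a dense set, the vectors $\partial^\alpha g_k(h_k(x))$, with $k\in[K]$ and $|\alpha|\le r$, are linearly independent.

Assumption 4 extends the usual requirement that $f_1,\dots,f_K$ be linearly independent. Assumption 5 needs $M(K-1)\ge K\binom{r+s}{s}-1$, a bound that does not involve $D$.

**Theorem 3.** *Under Assumptions 4–5, let $(f',W')$ be a width-$s$ model with the true $p$. Each point of a dense open set has a neighborhood $V$ on which, after relabeling,*

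$$f'=Qf,\qquad W'=WQ^{-1}.$$

*Here $Q(x)$ is invertible with unit column sums, $Q_{jk}$ is a smooth function of $h_k$, and $Q_{jk}=0$ unless $j$ and $k$ share a context on $V$.*

*Conversely, near a point where $f$ and $W$ are positive, every such $Q$ close enough to the identity gives a width-$s$ model with the true $p$.*

The classical ambiguity $Q$ therefore survives only among classes with a common context.

Recall that a closed convex cone $\mathcal K\subset\mathbb R^K_+$ satisfies the *SSC* if it contains $\{z:\sqrt{K-1}\,|z|\le\mathbf 1^\top z\}$ and if permutations are the only orthogonal matrices whose columns generate a cone containing $\mathcal K$.

**Corollary 2.** *Suppose in addition that $W(x)$ has rank $K$ for all $x$.*

*(a) If no two distinct classes share a context on any open set, the model is identifiable on $\mathcal X$.*

*(b) Suppose that $h_1=\dots=h_K$, that the level sets of this map are connected, and that on each level set the values of $f$ generate a closed cone satisfying the SSC. Among smooth width-$s$ models with the true $p$, the minimizers of $\int_{\mathcal X}\det(W'^\top W')\,dx$ are exactly the relabelings of the truth.*

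The proofs are in Sec. D. Part (b) is the counterpart of Theorem 3(a) of Ibrahim et al. (2023) for confusions that vary with an unknown context.

## 5 Conclusion

Instance-dependent confusions can make crowdsourced labels identifiable where constant confusions cannot. For generic models, a crowd of $\lceil K(s+1)/(K-1)\rceil$ annotators replaces anchors, specialists and repeated labels.

The results have limits. They concern global minimizers of (2), and no experiments are reported. The constants in Theorem 2 are not explicit and must deteriorate as the instance dependence vanishes. Finally, the learner should use the smallest width that fits $p$. At width $s+1$, one can add $\epsilon a$ to $f_1w_1$ and subtract it from $f_2w_2$, for a fixed $a\in\Delta_K^M$, and this changes $f$ without changing $p$.

---

# Supplementary Material

## A Notation

We write $[K]=\{1,\dots,K\}$ and $\Delta_K$ for the probability simplex. The maps $g_k$ take values in the affine space $\mathcal A\subset\mathbb R^{MK}$ of vectors whose $M$ blocks each sum to one. Its direction space $\mathcal A_0$ has dimension $M(K-1)$.

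The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|_{\mathcal X}$ is the $L^2(\mathcal X)$ norm. Jacobians are denoted by $\nabla$, and a submersion is a map whose Jacobian is surjective. Smooth means $C^\infty$, and open sets are nonempty. The symbol $\lesssim$ hides constants that depend only on the quantities listed in Theorem 2.

## B Proof of Theorem 1

Put $d=K(s+1)-1$. The map $u(x)=(f(x),h(x))$ takes values in the $d$-dimensional affine space of pairs $(c,t)$ with $\mathbf 1^\top c=1$. We have

$$p=\Phi\circ u,\qquad\Phi(c,t)=\sum_kc_kg_k(t_k).$$

Let $\mathcal O$ be the open set of pairs at which (N1) holds. On $\mathcal O$, let $P(t)$ be the orthogonal projector onto $T(t)^\perp$.

Consider $v=\sum_k(q_kg_k+\nabla g_k\,v_k)\in T(t)$. Differentiating $P(t)v=0$ with the coefficients $q_k,v_k$ held fixed gives

$$(\partial_{t_k}P)[\dot t_k]\,v=-P\,\nabla^2g_k[\dot t_k,v_k].\tag{5}$$

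Under (N2), the left side vanishes for all $\dot t_k$ if and only if $v_k=0$.

Given competing maps $g'_1,\dots,g'_K$, define the following functions of $u=(c,t)\in\mathcal O$ and $y=(q,t')\in\mathbb R^K\times\mathbb R^{Ks}$:

$$F^{(1)}=\Phi(u)-\sum_jq_jg'_j(t'_j),\qquad F^{(2)}_j=P(t)g'_j(t'_j),\qquad F^{(3)}_j=g'_j(t'_j)-\sum_kq_kg_k(t_k).$$

The *transfer property* is the following statement about each of these functions $F$. Whenever $F(u(x),y(x))=0$ on an open set $V$ with $u(V)\subset\mathcal O$, we have

$$\operatorname{Im}\partial_uF\subseteq\operatorname{Im}\partial_yF\quad\text{at }(u(x),y(x))\tag{6}$$

for all $x$ in a dense open subset of $V$. This allows us to differentiate in all $d$ directions of $u$, even when the data explore only $D<d$ of them.

**Lemma 1.** *(i) Where $u$ is a submersion, the transfer property holds for all $C^1$ maps $g'$ and $y$. (ii) For almost every perturbation, it holds simultaneously for all smooth $g'$ and $y$ and all $V$.*

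**Lemma 2.** *Suppose that, on an open set $V$, we have $f>0$ and the crowd is nondegenerate at $h(x)$. Let $(f',W')$, with $w'_j=g'_j\circ h'_j$, have the same $p$ on $V$. Suppose that this competitor is $C^1$ (respectively, smooth) and that the transfer property holds for $C^1$ (respectively, smooth) maps. Then the two models agree up to a permutation at each point of a dense open subset of $V$.*

These lemmas are proved in Secs. E and F.

**Fact 1.** *If two models on a connected open set agree up to an $x$-dependent permutation on a dense subset, and $W(x)$ always has distinct columns, then one permutation works everywhere.*

Indeed, the sets on which the individual permutations work are closed, disjoint and finite in number. They cover a dense subset, hence the whole set, and connectedness leaves only one of them.

**Proof of (a).** Fix a rational point $x_0$ and fix $h$. The derivatives of the $g_k$ at $h_k(x_0)$ of order at most two are a surjective affine function of the perturbation of $g$.

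Nondegeneracy fails only on an algebraic set of such derivatives. To see this for (N2), let $\Omega$ be the wedge product of the vectors in (N1). The condition says that the linear maps $v\mapsto(\Omega\wedge\nabla^2g_k[v,e_i])_{i\le s}$ are injective.

This algebraic set is proper. Since $\dim\mathcal A_0\ge d+1$, we can choose the $d$ vectors

$$g_k-g_K\quad(k<K),\qquad\partial_ig_k\quad(k\le K,\ i\le s)\tag{7}$$

to be independent, and set $\nabla^2g_k[v,v']=\langle v,v'\rangle e$ with $e\in\mathcal A_0$ outside their span.

Hence, for almost every perturbation, nondegeneracy holds at all rational points and therefore on a dense open set. If $D\ge d$, the same reasoning applied to $\nabla u(x_0)$ shows that the regular points are dense.

Now apply Lemmas 1(ii) and 2 near each point where the crowd is nondegenerate and the competitor has a representation (3). Fact 1 completes the proof. ∎

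**Proof of (b).** Here $\dim\mathcal A_0\le d$. As above, for almost every perturbation there is a dense open set of points $x_0$ at which any $M(K-1)$ of the vectors (7) span $\mathcal A_0$. Since $f>0$, the map $\Phi$ is a submersion into $\mathcal A$ at $u(x_0)$.

For $c$ near $f(x_0)$, put $e=p(x_0)-\Phi(c,h(x_0))$ and $g'_k=g_k+e$. The corresponding map is $\Phi+e$. It is a submersion at $(c,h(x_0))$, where it takes the value $p(x_0)$. Let $\sigma$ be a smooth local right inverse with $\sigma(p(x_0))=(c,h(x_0))$. Then $(f',h')=\sigma\circ p$ gives the required model, whose entries are positive near $x_0$.

If $\dim\mathcal A_0<d$, then $\Phi$ remains a submersion when $c_1$ is held fixed. The implicit function theorem gives a smooth $u'(x,\epsilon)$ near $(x_0,0)$ with

$$\Phi(u'(x,\epsilon))=p(x),\qquad c'_1=f_1(x)+\epsilon,\qquad u'(x,0)=u(x).$$

Take $\epsilon$ to be a small multiple of a bump function supported near $x_0$. This gives infinitely many classifiers on $\mathcal X$ with the same $p$. ∎

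## C Proof of Theorem 2

The main ingredient is a Lipschitz stability bound, proved in Sec. G.

**Proposition 1.** *Under Assumption 3, there is an $\varepsilon_1>0$ such that any $\theta,\theta'\in\Theta_L$ with $\|p-p^\circ\|_{\mathcal X}\le\varepsilon_1$ and $\|p'-p^\circ\|_{\mathcal X}\le\varepsilon_1$ satisfy*

$$\operatorname{err}(\theta',\theta)\lesssim\|p'-p\|_{\mathcal X}^2 .$$

**Estimating $p^\natural$.** This step is a standard likelihood argument. Let $\tilde\theta\in\mathcal F$ attain $\nu$, so that $\|\tilde p-p^\natural\|_{\mathcal X}\lesssim\nu$. Let $\Lambda(\theta)$ be the likelihood ratio of the sample under $\theta$ against $\theta^\natural$. With sums over the $MK$ coordinates, put

$$H^2(\theta)=\frac1M\,\mathbb E\sum_i\Big(\sqrt{p_i}-\sqrt{p^\natural_i}\Big)^2,\qquad\chi^2=\frac1M\,\mathbb E\sum_i\frac{(p^\natural_i-\tilde p_i)^2}{\tilde p_i}\lesssim\nu^2 .$$

By independence, $\mathbb E\sqrt{\Lambda(\theta)}\le e^{-NH^2(\theta)/2}$ and $\mathbb E[1/\Lambda(\tilde\theta)]\le e^{N\chi^2}$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,

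$$\frac\delta2\,e^{-N\chi^2}\le\Lambda(\tilde\theta)\le\Lambda(\hat\theta)\le\Big(\frac{2|\mathcal F|}{\delta}\Big)^2e^{-NH^2(\hat\theta)} .$$

Put $R^2=\nu^2+\log(2|\mathcal F|/\delta)/N$. Since $\|\hat p-p^\natural\|^2_{\mathcal X}\lesssim H^2(\hat\theta)$, both $\hat p$ and $\tilde p$ lie within $C_1R$ of $p^\natural$, for a constant $C_1$.

**Putting Together.** Set $\varepsilon_0=\varepsilon_1/2$. If $C_1R\le\varepsilon_0$, Proposition 1 gives $\operatorname{err}(\hat\theta,\tilde\theta)\lesssim R^2$. Also $\operatorname{err}(\tilde\theta,\theta^\natural)\le\nu^2$, and $\sqrt{\operatorname{err}}$ obeys the triangle inequality. If $C_1R>\varepsilon_0$, the claim holds because $\operatorname{err}$ is bounded. ∎

**Proof of Corollary 1.** A Hölder-$\beta$ ball on a bounded convex domain of dimension at most $D$ has a sup-norm $\nu$-net of log-cardinality $O(\nu^{-D/\beta})$ (Kolmogorov & Tikhomirov, 1959). Apply this to $f$, the $h_k$, and the restrictions of the $g_k$ to $[-L,L]^s$. This gives an $O(\nu)$-net $\mathcal F\subset\mathcal H$ whose log-cardinality has the same order. Take $\nu=N^{-\beta/(2\beta+D)}$ and integrate the tail bound of Theorem 2.

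For the lower bound, fix $W=W^\circ$. This determines the permutation and lets crowd labels be simulated from clean ones. Put $\eta=N^{-1/(2\beta+D)}$. In $\mathcal X_0$, place order $\eta^{-D}$ disjoint smooth bumps of radius $\eta$ and height $c\eta^\beta$. Add them to $f^\circ$ in the direction $e_1-e_2$, with arbitrary signs.

For small $c$, all these models lie in $\mathcal H$. Two models differing in one sign have sample Kullback–Leibler divergence $O(c^2N\eta^{2\beta+D})=O(c^2)$. Assouad's lemma (Tsybakov, 2009, Ch. 2) then bounds the risk below by a constant times $\eta^{-D}\eta^{2\beta+D}=\eta^{2\beta}$. ∎

## D Proof of Theorem 3

Put $\mathsf b(i)=\binom{i+s}{s}$ for $i\ge0$ and $\mathsf b(i)=0$ for $i<0$. A family of pairs $(a_i,\eta_i)$, consisting of smooth functions and smooth submersions into $\mathbb R^s$, is *independent* if it satisfies Assumption 4 in place of $(f_k,h_k)$.

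**Lemma 3.** *Consider $\ell$ such pairs on an open set $V$. Suppose that any two kernels $\ker\nabla\eta_i$ agree everywhere or nowhere, and that each group of pairs with a common kernel is independent. Then, at some point of $V$, the degree-$r$ Taylor polynomials of the functions $\sum_ia_i\varphi_i(\eta_i)$ form a space of dimension at least $\sum_{i=0}^{\ell-1}\mathsf b(r-i)$.*

The proof is in Sec. H.

**Reductions.** It suffices to find a neighborhood as in Theorem 3 inside an arbitrary open set $V$, so we may shrink $V$ freely. We arrange that Assumption 5 holds throughout $V$ and that the competitor has a representation (3). Using the constant rank theorem and adding coordinates if necessary, we make every $h'_j$ a submersion into $\mathbb R^s$. We also arrange that any two of the $2K$ kernels agree everywhere or nowhere, and that contexts with the same kernel are functions of each other.

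**Counting Taylor polynomials.** Fix a point $x_0\in V$ and smooth functions $\varphi_k$. By Assumption 5, there is a vector $\lambda$ such that each $\lambda^\top g_k$ agrees with $\varphi_k$ to order $r$ at $h_k(x_0)$. Thus $\sum_kf_k\varphi_k(h_k)$ agrees to order $r$ at $x_0$ with

$$\lambda^\top p=\sum_jf'_j\,(\lambda^\top g'_j)(h'_j).$$

The degree-$r$ Taylor polynomials of all functions $\sum_jf'_j\varphi'_j(h'_j)$ form a space of dimension at most $K\mathsf b(r)$. By the above, this space contains the Taylor polynomials generated by the $K$ true pairs together with any one pair $(f'_j,h'_j)$.

The increments of $\mathsf b$ are nondecreasing, and $\mathsf b(r)-\mathsf b(r-1)=\mathsf b(r)s/(r+s)$. Therefore

$$\sum_{i=0}^K\mathsf b(r-i)\ge\mathsf b(r)\Big(K+1-\frac{sK(K+1)}{2(r+s)}\Big)>K\mathsf b(r).$$

By Lemma 3, some group among these $K+1$ pairs is not independent. By Assumption 4, it is the group of $(f'_j,h'_j)$, and the coefficient of $f'_j$ in the relation is not identically zero. Shrink $V$, divide by this coefficient, and repeat for each $j$. We obtain

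$$f'_j=\sum_kQ_{jk}(h_k)f_k,\qquad Q_{jk}=0\ \text{ unless }\ \ker\nabla h'_j=\ker\nabla h_k .$$

**Putting Together.** Substituting into (1) gives

$$\sum_kf_k\Big(w_k-\sum_jQ_{jk}w'_j\Big)=0.$$

The $k$th bracket is a function of $h_k$, so Assumption 4 yields $W=W'Q$. Since $W$ has rank $K$, the matrix $Q$ is invertible. Summing the rows of one block gives $\mathbf 1^\top Q=\mathbf 1^\top$.

Relabel the competitor so that the diagonal entries of $Q$ are all nonzero at some point. Then $h'_k$ and $h_k$ have the same kernel for every $k$, and $Q$ has the stated form.

Conversely, such a $Q$ is block diagonal, with each block a function of the corresponding context. The same holds for $Q^{-1}$, so $WQ^{-1}$ has width $s$. The sum constraints are preserved, and so is positivity when $Q$ is near the identity. ∎

**Proof of Corollary 2.** In (a), $Q$ is diagonal with unit column sums, so $Q=I$. Apply Fact 1.

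In (b), put $R=(W^\top W)^{-1}W^\top W'$. By Theorem 3, on a dense set we have $W'=WR$ and the derivatives of $R$ along the level sets vanish. By continuity, both statements hold everywhere. Thus $R$ is constant on each level set, and $f=Rf'$. The values of $f$ on a level set span $\mathbb R^K$, so $Q=R^{-1}$ exists.

We finish with the argument of Fu et al. (2015). Since $Qf\ge0$ on the level set, the SSC places each row $q_i$ of $Q$ in the dual of the second-order cone. This means $|q_i|\le\mathbf 1^\top q_i$. The Hadamard and AM–GM inequalities give

$$|\det Q|\le\prod_i|q_i|\le\prod_i\mathbf 1^\top q_i\le\big(\mathbf 1^\top Q\mathbf 1/K\big)^K=1 .$$

Equality forces $Q$ to be orthogonal. In that case $f=Q^\top f'$, and the SSC makes $Q$ a permutation.

Hence $\det(W'^\top W')\ge\det(W^\top W)$ pointwise. A minimizer attains equality everywhere by continuity, and Fact 1 applies. ∎

## E Proof of Lemma 1

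Part (i) follows from the chain rule, since $\partial_uF\,\nabla u+\partial_yF\,\nabla y=0$ and $\nabla u$ is surjective.

For (ii), fix one of the $2K+1$ functions $F$ and a rational point $x_0$. Fix also $g$ and the value $u_0=u(x_0)\in\mathcal O$. Let $\mathcal P$ be the space of polynomials in $x-x_0$ of degree at most $\rho$ with zero constant term.

**An algebraic system.** In the formula for $F$, substitute

- $u_0+a(x)$ for $u$, where $a\in\mathcal P^d$;
- a polynomial map $q(x)$ of degree at most $\rho$ for $q$;
- $G_j(b_j(x))$ for $g'_j(t'_j)$, where $b_j\in\mathcal P^s$ and $G_j:\mathbb R^s\to\mathbb R^{MK}$ is polynomial of degree at most $\rho$.

Require the degree-$\rho$ Taylor polynomial of the result at $x_0$ to vanish. These are polynomial equations in the coefficients of $(a,q,b,G)$, so they define a real algebraic set $Z$. Importantly, $Z$ does not depend on the competitor.

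Every real algebraic set is a finite union of smooth manifolds (Whitney, 1957). Apply Sard's theorem to the projection of each of them onto the $a$-coordinate. It shows that almost every $a$ is *good* in the following sense: at every point of $Z$ above $a$, every $\dot a\in\mathcal P^d$ extends to a solution $(\dot a,\dot q,\dot b,\dot G)$ of the linearized equations.

The perturbation coefficients of $u$ correspond affinely and bijectively to its Taylor data $(u_0,a)$. The set of perturbations whose $a$ is not good is a projection of a set defined by smooth equations and rank conditions. It is therefore $\sigma$-compact, hence measurable, and Fubini's theorem shows that it is null. Discard these null sets for all rational $x_0$ and all $F$.

**Goodness implies (6).** Suppose that $F(u(x),y(x))=0$ on $V$ for smooth $g'$ and $y$. Let $V'$ be the dense open subset where $\partial_yF(u(x),y(x))$ has locally constant rank, and take a rational $x_0\in V'$. The Taylor polynomials of $u$, of $q$, of $t'-t'(x_0)$ and of the maps $g'_j(t'_j(x_0)+\cdot)$ give a point of $Z$.

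Choose the extensions of $\dot a$ linearly. Since $G$ has $n_G=MK^2\binom{\rho+s}{s}$ coefficients, we have $\dot G=0$ for all $\dot a$ in a subspace of codimension at most $n_G$. For these $\dot a$, the linearized equations say that

$$\partial_uF\,\dot a+\partial_yF\,(\dot q,\dot b)=O(|x-x_0|^{\rho+1}),\tag{8}$$

where the derivatives are evaluated along $(u(x),y(x))$. Here $\nabla G_j$ matches $\nabla g'_j$ only to order $\rho-1$, which suffices because $\dot b(x_0)=0$.

Suppose that (6) fails at $x_0$. By constancy of the rank, there is a smooth row vector $\lambda(x)$ with $\lambda\,\partial_yF=0$ near $x_0$, such that $\mu=\lambda\,\partial_uF$ is nonzero at $x_0$. By (8), $\mu\dot a=O(|x-x_0|^{\rho+1})$.

Some coordinate of $\mu$ has an invertible Taylor series. Hence the map sending $\dot a$ to the degree-$\rho$ Taylor polynomial of $\mu\dot a$ takes $\mathcal P^d$ onto $\mathcal P$. Its kernel has codimension $\dim\mathcal P$, which exceeds $n_G$ by (4). This is a contradiction.

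So (6) holds at all rational points of $V'$. By continuity and constancy of the rank, it holds throughout $V'$. ∎

## F Proof of Lemma 2

We use the transfer property for each type of function in turn, passing to a dense open subset each time.

**The tangent spaces agree.** Let $T'(x)$ be the span of the $K(s+1)$ vectors $g'_j$ and $\partial_ig'_j$, evaluated at $h'_j(x)$. The function $F^{(1)}$ vanishes along $y=(f',h')$.

Since $f>0$, the image of $\partial_uF^{(1)}$ is the span of the vectors (7). By (6), it lies in $T'(x)$. Together with $p(x)\in T'(x)$, these vectors span $T(h(x))$. Comparing dimensions gives $T'(x)=T(h(x))$. In particular, the $w'_j(x)$ are linearly independent.

**The column spaces agree.** Now $F^{(2)}_j$ vanishes along $t'=h'$. Its derivative in $y$ vanishes as well, because $P\nabla g'_j=0$. By (6), $(\partial_{t_k}P)[\dot t_k]\,w'_j=0$ for all $k$ and $\dot t_k$. Identity (5) and (N2) then give

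$$w'_j(x)=\sum_kq_k(x)\,w_k(x),$$

where the $q_k$ sum to one and are as smooth as $w'_j$.

**The columns agree.** With this $q$, the function $F^{(3)}_j$ vanishes. By (6),

$$\bigoplus_{k:\,q_k\ne0}\operatorname{Im}\nabla g_k\ \subseteq\ \operatorname{Im}\nabla g'_j+\operatorname{span}\{w_1,\dots,w_K\}.$$

Modulo the span of the $w_k$, the left side has dimension $s\cdot\#\{k:q_k\ne0\}$ by (N1). The right side has dimension at most $s$. Since $s\ge1$, exactly one $q_k$ is nonzero, and it equals one.

As the $w'_j$ are independent, $W'=W\Pi$ for a permutation $\Pi$. Since $W$ has rank $K$, we also get $f'=\Pi^\top f$. ∎

## G Proof of Proposition 1

In this section, $g_k$, $\Phi$, $T$ and $P$ refer to $\theta^\circ$.

**Closeness in $C^1$.** Take a sequence in $\Theta_L$ with $\|p-p^\circ\|_{\mathcal X}\to0$. By the Arzelà–Ascoli theorem, the representations of a subsequence converge in $C^1$ on compact sets. The limit is a $C^1$ model with $p=p^\circ$. By Lemmas 1(i) and 2 and Fact 1, it is a relabeling of $\theta^\circ$.

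So, given $\omega>0$ and a compact subset of $\mathcal X$, we can choose $\varepsilon_1$ such that $\theta$ and $\theta'$, after relabeling, are $\omega$-close to $\theta^\circ$ in $C^1$ on that subset. Since $\mathcal X_0$ is compact, it remains to prove the bound near one regular point $x_0$, for small $\omega$ and with $\Pi=I$.

**Writing the columns as graphs.** Near $x_0$, use coordinates $(c,t,z)$ with $(c,t)=u^\circ(x)$. Fix a complement $N_k$ of $\operatorname{Im}\nabla g_k(h^\circ_k(x_0))$ in $\mathcal A_0$. The map $(t_k,n)\mapsto g_k(t_k)+n$ is a local diffeomorphism from $\mathbb R^s\times N_k$ to $\mathcal A$.

Choose concentric closed boxes $B_1\subset B_2\subset B_3\subset B_4$ around $x_0$, each in the interior of the next. Take them small enough to consist of regular points and to lie within these charts. For small $\omega$, on $B_4$ we can write

$$w_k(x)=g_k(t_k(x))+n_k(x),\qquad n_k(x)\in N_k,$$

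where $t_k(x)-h^\circ_k(x)$ and $n_k(x)$ are $O(\omega)$ in $C^1$.

The map $\Psi:x\mapsto(f(x),t(x),z)$ is $O(\omega)$-close to the identity in $C^1$. It is therefore injective, its Jacobian determinant lies in $[1/2,2]$, and its image contains $B_3$.

Now $\nabla w_k$ has rank at most $s$, while $\nabla t_k$ has rank $s$. Hence $\nabla n_k$ vanishes on $\ker\nabla t_k$. In the coordinates given by $\Psi$, it follows that $n_k=n_k(t_k)$ on $B_3$, and this function is $O(\omega)$ in $C^1$.

Define $\Psi'$ and $n'_k$ from $\theta'$ in the same way, and put $\zeta_k=n'_k-n_k$.

**Linearization.** Let $x\in\Psi'^{-1}(B_2)$. For small $\omega$, this set contains $B_1$ and $\Psi(x)\in B_3$. Let $u$ and $u'=(c',t')$ be the $(c,t)$-parts of $\Psi(x)$ and $\Psi'(x)$, and put $\Delta=u'-u=O(\omega)$.

The map $\Phi_n(c,t)=\sum_kc_k(g_k+n_k)(t_k)$ is $O(\omega)$-close to $\Phi$ in $C^1$. Therefore

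$$\begin{aligned}p'(x)-p(x)&=\Phi_n(u')-\Phi_n(u)+\sum_kc'_k\zeta_k(t'_k)\\&=\nabla\Phi(u')\Delta+\sum_kc'_k\zeta_k(t'_k)+O(\omega|\Delta|).\end{aligned}$$

The Jacobian $\nabla\Phi$ is uniformly injective on $B_4$, and $P\nabla\Phi=0$. For small $\omega$, these two facts give

$$|\Delta|\lesssim|p'-p|+\sum_k|\zeta_k(t'_k)|,\tag{9}$$

$$\Big|P(t')\sum_kc'_k\zeta_k(t'_k)\Big|\lesssim|p'-p|+\omega\sum_k|\zeta_k(t'_k)|.\tag{10}$$

**Coercivity.** We claim that all continuous $N_k$-valued functions $\zeta_k$ satisfy

$$\sum_k\int_{B_2}|\zeta_k(t_k)|^2\lesssim\int_{B_2}\Big|P(t)\sum_kc_k\zeta_k(t_k)\Big|^2 .\tag{11}$$

The functions $c_1,\dots,c_K$ are linearly independent, so their Gram matrix on the box is positive definite. Integrating over $c$ thus bounds the right side below by a constant times $\sum_k\int_{B_2}|P(t)\zeta_k(t_k)|^2$.

Let $t_{-k}$ collect the $t_l$ with $l\ne k$. By compactness, it suffices to show that, for each fixed $t_k$, the quadratic form $v\mapsto\int|P(t)v|^2\,dt_{-k}$ is positive definite on $N_k$.

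Suppose that it vanishes at $v\in N_k$. Then $P(t)v=0$ for all $t_{-k}$ in the box. Differentiating in each $t_l$ with $l\ne k$, and using (5) and (N2), we find

$$v=\sum_lq_l(t)\,g_l(t_l)+\nabla g_k(t_k)\,v_k(t)$$

with smooth coefficients. Differentiate this identity in $t_l$ for $l\ne k$. The coefficient of $\nabla g_l$ is $q_l$, so $q_l=0$ by (N1). Since $v\in\mathcal A_0$, also $q_k=0$. Thus $v\in N_k\cap\operatorname{Im}\nabla g_k(t_k)=\{0\}$, which proves (11).

**Putting Together.** Square (10), integrate using the change of variables $\Psi'$, and apply (11). For small $\omega$, the last term of (10) is absorbed, leaving

$$\sum_k\int_{B_2}|\zeta_k|^2\lesssim\|p'-p\|^2_{\mathcal X}.$$

Finally, $|f'-f|+|W'-W|\lesssim|\Delta|+\sum_k|\zeta_k(t'_k)|$ pointwise. Together with (9), this proves the bound on $B_1$. ∎

## H Proof of Lemma 3

After shrinking $V$, we may assume that all pairs in a group use the same map $\eta$.

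**A nonzero Wronskian for each group.** Let $a=(a_1,\dots,a_n)$ list the functions of one group, and use local coordinates $(t,z)$ with $t=\eta$. Let $\kappa$ be the largest integer such that $a,a',\dots,a^{(\kappa-1)}$ are linearly independent at $\tau=0$ along some curve $\tau\mapsto(t_0,z(\tau))$. Independence of the group gives $\kappa\ge1$.

Suppose that $\kappa<n$. Fix such a curve and a small $\tau_0>0$. Consider the curves $(t,z(\tau)+\tau^nv)$, for $0\le\tau\le\tau_0$ and $(t,v)$ near $(t_0,0)$.

Along each of them, the first $\kappa$ vectors remain independent, and by maximality $a^{(\kappa)}$ lies in their span. That span is therefore constant in $\tau$. At $\tau=0$, it is a proper subspace $E(t)\subset\mathbb R^n$ that is smooth in $t$ and does not depend on $v$.

Hence $a(t,z(\tau_0)+\tau_0^nv)\in E(t)$, and these points fill an open set. A smooth nonzero normal $\varphi(t)$ to $E(t)$ now contradicts independence.

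So $\kappa=n$. Translating the curve gives an open set through each point of which some curve in a level set has nonzero Wronskian. Treat the groups in turn, shrinking $V$ each time, and fix $x_0$ in the final set.

**Restriction to $s+1$ variables.** Let $\psi:\mathbb R^{s+1}\to\mathbb R^D$ be a polynomial map of degree at most $\ell$ with $\psi(0)=x_0$. For a group $G$ of size $n_G$, define a vector field $\xi_G$ by

$$\xi_G\phi=\det\nabla(\eta_G\circ\psi,\phi).$$

It is tangent to the level sets of $\eta_G\circ\psi$. We require:

1. $\xi_G(0)\ne0$ and $\det\big[\xi_G^{\,i}(a_j\circ\psi)(0)\big]_{0\le i<n_G,\ j\in G}\ne0$ for every $G$;
2. $\xi_G(0)$ and $\xi_{G'}(0)$ are not parallel for $G\ne G'$.

Each individual requirement fails only on an algebraic set of coefficients of $\psi$, and each can be met. For the first, take the Taylor polynomial of $(t,\tau)\mapsto(t_0+t,z(\tau))$, using the curve found above. For the second, choose $v\in\ker\nabla\eta_G\setminus\ker\nabla\eta_{G'}$ and a common complement $E$ of the two kernels, and let $\psi$ be affine onto $x_0+E+\mathbb Rv$. Hence one $\psi$ meets all the requirements.

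Composition with $\psi$ acts linearly on Taylor polynomials. It therefore suffices to prove the dimension bound on $\mathbb R^{s+1}$.

**Counting lowest-order terms.** For a group $G$, take coordinates $(t,\tau)$ centered at $0$, with $t=\eta_G\circ\psi-\eta_G(x_0)$. The Wronskian matrix in $\tau$ is invertible at $(t,0)$ for small $t$. Combinations of the $a_j\circ\psi$ with coefficients depending on $t$ therefore produce $\tau^i+O(\tau^{n_G})$ for every $i<n_G$.

Multiplying by monomials in $t$, we obtain every $t^\alpha\tau^i$ with $i<n_G$ as a lowest-order term. These terms span the homogeneous polynomials annihilated by the constant-coefficient operator $\xi_G(0)^{n_G}$.

In each degree $i\le r$, the lowest-order terms of our space thus contain the sum of these kernels over all groups. Forms of degree $i$ are dual to homogeneous constant-coefficient operators of order $i$, and both spaces have dimension $\mathsf b(i)$.

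The annihilator of the sum consists of the operators divisible by every $\xi_G(0)^{n_G}$. By requirement 2, these are the operators divisible by the product, which has degree $\ell$. So the sum has dimension $\mathsf b(i)-\mathsf b(i-\ell)$. Adding over $0\le i\le r$ gives $\sum_{i=0}^{\ell-1}\mathsf b(r-i)$. ∎
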